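\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{center}
{\LARGE\bf Generic Divergence of Al'brecht's Series for Unstable
Discrete-Time Closed Loops with a Zero Eigenvalue\\[22pt]}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We study local solutions of the discrete-time Dynamic Programming Equations
whose quadratic part is a nonstabilizing solution of the Riccati equation,
assuming that the usual stabilizing solution exists. Let the closed loop matrix
have spectral radius $\rho>1$, and let zero be an eigenvalue with largest Jordan
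block of size $\nu$. For an open and dense set of analytic data with the given
linear-quadratic part, the homogeneous terms of every formal solution satisfy
$\limsup k^{-2}\log\|\pi^{[k]}\|\ge\frac{\nu}{2}\log\rho$. This rate is exact
under a small divisor condition, which is automatic when the nonzero closed loop
eigenvalues lie outside the unit circle. In the absence of resonances, the
formal solution is nevertheless the Taylor series of a $\mathcal C^\infty$
solution. If the stabilizing closed loop matrix is singular and its nonzero
eigenvalues are simple, it follows that generically there is exactly one
analytic solution at the equilibrium.

\medskip
\noindent{\small\bf AMS numbers: 49L20, 93C55, 37D10, 39A13}

\section{Introduction}

A local solution of the Dynamic Programming Equations (DPE) corresponds to an
invariant Lagrangian graph of the Hamiltonian dynamics. Its quadratic part
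solves the Riccati equation, and its higher terms $\pi^{[k]}$ are found one
degree at a time by Al'brecht's method \cite{Al61}. Navasca \cite{Na02}
developed this method in discrete time for closed loop eigenvalues inside the
unit circle. In \cite{Na03} she obtained the corresponding solution from a
stable manifold theorem for the bidirectional Hamiltonian dynamics. That theorem
allows zero to be a closed loop eigenvalue, in which case the dynamics is not a
diffeomorphism. It has since been applied to sampled-data control \cite{OS21}.

The recursion itself does not need stability. It can be started from any Riccati
solution that is nonresonant, meaning that no product of three or more closed
loop eigenvalues equals $1$. If all of these eigenvalues lie outside the unit
circle, the series converges for all analytic data, since it describes the
unstable manifold of an analytic diffeomorphism. One may therefore ask whether a
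zero eigenvalue is as harmless for the other Riccati solutions as it is for the
stabilizing one.

Our main result is that it is not. Let the closed loop have spectral radius
$\rho>1$ and a zero eigenvalue with largest Jordan block of size $\nu$. For an
open and dense set of analytic data with the given linear-quadratic part, every
formal solution has terms of size at least $\rho^{(\nu/2-o(1))k^2}$ for
infinitely many $k$. Small divisors are not the cause: the result includes the
case in which all nonzero eigenvalues lie outside the unit circle, where the
divisors are bounded away from zero. In that case, and more generally under
condition (S) of Section 2, we prove the matching upper bound. We also show that
for $\mathcal C^\infty$ data every nonresonant Riccati solution is the quadratic
part of a $\mathcal C^\infty$ solution. So, with a zero eigenvalue, the
existence result of \cite{Na03} extends to all nonresonant Riccati solutions in
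the smooth class. For each nonstabilizing one it generically fails in the
analytic class, and in every Gevrey class.

McGehee and Sander \cite{MS96} constructed the stable and unstable manifolds of
smooth relations. De la Llave and Lomel\'{\i} \cite{LL12} treated manifolds
attached to stable eigenvalues of analytic difference equations, including
singular cases. The graphs considered here carry zero and unstable eigenvalues
together. The closest divergence results known to us are those of Ruggiero
\cite{Ru09}, whose examples show that the formal and holomorphic classifications
differ for plane maps with eigenvalues $0$ and $\mu$, $|\mu|\ge1$. Growth of the
type $q^{k^2}$ is familiar for nonlinear $q$-difference equations in one
variable; see Zhang \cite{Zh98} for upper bounds and Barbe and McCormick
\cite{BM13} for sharp asymptotics in the scalar algebraic case. We reduce the
lower bound to a system of this kind and show that its maximal growth persists
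under perturbation. To prove that it is generic we use polynomial dependence on
parameters, an idea of Ilyashenko \cite{Il79} and P\'erez-Marco \cite{PM01}. For
the smooth solution we remove the zero and infinite eigenvalues by a symplectic
reduction, and then apply the symplectic Sternberg theorem \cite{BLW96,Ch86}.

Section 2 introduces the dynamics and the formal solutions. Section 3 contains
two inequalities for sequences. The divergence theorem is stated and proved in
Section 4, and the smooth solutions are constructed in Section 5. In Section 6
we deduce generic uniqueness of the analytic solution when the nonzero
eigenvalues are simple, and we give two explicit examples with quadratic cost.

\section{Nonlinear Dynamics and Formal Solutions}

Consider the problem of minimizing $\sum_{k\ge0}l(x_k,u_k)$ subject to
$x^+=f(x,u)$, where $x\in\R^n$, $u\in\R^m$ and
\[
f=Ax+Bu+O_2,\qquad l=l^{[2]}+O_3,\qquad
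l^{[2]}=\tfrac12x'Qx+x'Su+\tfrac12u'Ru .
\]
Here $O_k$ denotes terms of order at least $k$, and the prime is the transpose,
also for complex vectors. We call $(f,l)$ the data. The matrices $A,B,Q,S,R$ are
fixed throughout. The DPE are
\begin{equation}\label{dpe}
\begin{split}
\pi(x)&=\pi(f(x,\kappa(x)))+l(x,\kappa(x)),\\
0&=f_u(x,\kappa(x))'\,\nabla\pi(f(x,\kappa(x)))+l_u(x,\kappa(x)).
\end{split}
\end{equation}
A solution, whether formal, smooth or analytic, will always be a real germ at
the equilibrium of the form
\[
\pi=\tfrac12x'Px+O_3,\qquad \kappa=Kx+O_2,\qquad P=P'.
\]
We call it a solution \emph{over} $P$. The lowest order terms of \eqref{dpe} are
equivalent to the identity
\begin{equation}\label{ric}
l^{[2]}(x,u)+\tfrac12(Ax+Bu)'P(Ax+Bu)-\tfrac12x'Px
=\tfrac12(u-Kx)'\Gamma(u-Kx),
\end{equation}
where $\Gamma=R+B'PB$. We call $P$ a \emph{Riccati solution} if \eqref{ric}
holds for some $K$.

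We assume that there is a stabilizing Riccati solution $P_s$, that is, one with
$\Gamma_s>0$ and with the eigenvalues of $A+BK_s$ inside the unit circle. This
is true under the usual assumptions of linear-quadratic control \cite{LR95}. The
next fact is standard.

\begin{lemma}
Every Riccati solution has $\Gamma>0$.
\end{lemma}

\begin{proof}
Extend \eqref{ric} to Hermitian forms and take $x=(z-A)^{-1}Bu$ with $|z|=1$.
Then $Ax+Bu=zx$ and the terms containing $P$ on the left cancel. Hence
$W(z)^*\Gamma W(z)$, where $W(z)=I-K(z-A)^{-1}B$, is the same for all Riccati
solutions. Since $W(z)$ is invertible for all but finitely many $z$, the matrix
$\Gamma$ is congruent to $\Gamma_s$.
\end{proof}

Thus $K=-\Gamma^{-1}(B'PA+S')$, and $P$ solves the discrete-time algebraic
Riccati equation. For every smooth solution and small $x$, the control
$\kappa(x)$ is a strict local minimizer of $\pi(f(x,u))+l(x,u)$.

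\begin{definition}
The closed loop matrix of $P$ is $M=A+BK$. We write $\rho$ for its spectral
radius and $\nu$ for the size of its largest nilpotent Jordan block, with
$\nu=0$ if $M$ is invertible. We call $P$ nonresonant if no product of three or
more eigenvalues of $M$, with repetitions allowed, equals $1$.
\end{definition}

The following condition is used only for the upper bound.
\begin{itemize}
\item[(S)] Either all nonzero eigenvalues of $M$ lie outside the unit circle, or
$P$ is nonresonant, the nonzero eigenvalues are semisimple, and all products of
$k$ eigenvalues are at distance at least $e^{-o(k)}$ from $1$.
\end{itemize}
In both cases $P$ is nonresonant.

Fix a Riccati solution $P$ and put
\[
\tilde f(x,v)=f(x,Kx+v),\qquad
\tilde l(x,v)=l(x,Kx+v)+\tfrac12\tilde f'P\tilde f-\tfrac12x'Px .
\]
Then $\tilde f=Mx+Bv+O_2$ and $\tilde l=\frac12v'\Gamma v+O_3$. The pair
$(\pi,\kappa)$ solves \eqref{dpe} if and only if $w=\pi-\frac12x'Px$ and
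$\tilde\kappa=\kappa-Kx$ solve the DPE for $(\tilde f,\tilde l)$. Al'brecht's
equations for the homogeneous terms $w^{[k]}$ and $\tilde\kappa^{[k-1]}$,
$k\ge3$, are block triangular, with diagonal blocks
$w^{[k]}\mapsto w^{[k]}-w^{[k]}\circ M$ and $\Gamma$; see
\cite[Chapter 2]{Na02}. Hence there is exactly one formal solution over a
nonresonant $P$.

Let $v(x,p)$ be the solution near $0$ of $\tilde l_v+\tilde f_v'p=0$. The value
of $\tilde l+p'\tilde f$ at $v(x,p)$ is
\[
H(x,p)=p'Mx-\tfrac12p'Gp+h(x,p),\qquad G=B\Gamma^{-1}B',\quad h=O_3 .
\]
The Taylor coefficients of $h$ are polynomials in those of the data. The
bidirectional Hamiltonian dynamics is the relation
\begin{equation}\label{ham}
x^+=H_p(x,p^+),\qquad p=H_x(x,p^+).
\end{equation}
It preserves $\Omega=dx\wedge dp$, in the sense that
$dx\wedge dp=dx^+\wedge dp^+$ on the set \eqref{ham}.

\begin{lemma}\label{graph}
Let $w=O_3$ be formal, smooth or analytic, and let $\phi=\nabla w$. Then
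$\frac12x'Px+w$ solves the DPE, for some $\kappa$, if and only if there is a map
$F$ with $F(0)=0$ such that
\begin{equation}\label{inv}
F(x)=H_p(x,\phi(F(x))),\qquad \phi(x)=H_x(x,\phi(F(x))).
\end{equation}
\end{lemma}

\begin{proof}
Given a solution, put $F=\tilde f(x,\tilde\kappa)$. The second equation of the
DPE says that $\tilde\kappa=v(x,\phi(F))$, which gives the first equation of
\eqref{inv}. Differentiating the first equation of the DPE gives the second.
Conversely, put $\tilde\kappa=v(x,\phi(F))$. Then $F=\tilde f(x,\tilde\kappa)$
and the second equation of the DPE holds. The two sides of the first have equal
gradients and vanish at $0$.
\end{proof}

For a polynomial $g$, let $\|g\|$ be the sum of the moduli of its coefficients.
For a vector of polynomials we take the maximum over the components. For a formal
series $g=\sum g^{[k]}$ we define
\[
\gamma(g)=\limsup_{k\to\infty}k^{-2}\log^+\|g^{[k]}\| .
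\]
This number does not depend on the linear coordinates. It vanishes for
convergent series and for all Gevrey series. We write $[g]_k$ for the term of
degree $k$, or for its coefficient if there is only one variable.

\section{Two Discrete-Time Inequalities}

The first lemma bounds a sequence from above, and the second bounds it from
below. Let $E(k)=k(k-1)/2$. We have
\begin{equation}\label{E}
E(a+b-1)=E(a)+E(b)+(a-1)(b-1).
\end{equation}
In particular $E(k)-E(k-j+1)\ge\max\{k-1,E(j)\}$ for $2\le j\le k$.

\begin{lemma}\label{maj}
Let $q\ge1$, $C\ge1$ and $0<\theta<1$. Let $z=t+\tilde z$, where
$\tilde z=\sum_{k\ge2}z_kt^k$ and $z_k\ge0$. Suppose that for $k\ge2$
\[
z_k\le\sum_{j=2}^kC^jq^{E(k)-E(k-j+1)}[z^j]_k
+Cq^{k-2}\sum_{j=2}^{k-1}z_j\,[(\theta t+\tilde z)^j]_k .
\]
Then $z_k\le C_1^kq^{E(k)}$, where $C_1$ depends only on $C$ and $\theta$.
\end{lemma}

\begin{proof}
By \eqref{E}, positive integers with $k_1+\dots+k_j=k$ satisfy
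$\sum E(k_i)\le E(k-j+1)$. Also $E(j)+E(k-j+1)\le E(k)-(k-2)$ for
$2\le j\le k-1$. So the numbers $z_kq^{-E(k)}$ satisfy the hypothesis with
$q=1$, and we may assume that $q=1$.

Let $\Sigma_k(t)=\sum_{i=2}^kz_it^i$, with $\Sigma_1=0$. Summing the hypothesis
gives
\[
\Sigma_k(t)\le\sum_{j\ge2}C^j(t+s)^j
+C\big(\Sigma_{k-1}(\theta t+s)-\Sigma_{k-1}(\theta t)\big),
\qquad s=\Sigma_{k-1}(t).
\]
Put $c=16C^2$ and $t=(1-\theta)/(2Cc)$, and suppose that $s\le ct^2$. Then
$s\le(1-\theta)t$ and $2Ct\le\frac12$, so the first sum is at most $8C^2t^2$. By
the convexity of $\Sigma_{k-1}$, the second term is at most
$Cs^2/((1-\theta)t)\le ct^2/2$. Thus $\Sigma_k(t)\le ct^2\le1$ for all $k$ by
induction, and $C_1=1/t$ will do.
\end{proof}

The next lemma is a cone argument of the kind used for Poincar\'e--Perron
recurrences.

\begin{lemma}\label{cone}
Let $\mathcal C$ be a square matrix whose nonzero eigenvalues have modulus
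greater than $2$. There is a norm with the following property. Let
$(\eta_k)_{k\ge1}$ be a sequence of vectors, put
$\eta_k^*=\max_{j\le k}|\eta_j|$, and suppose that
\[
|\eta_k-\mathcal C\eta_{k-1}|\le\tfrac14\eta^*_{k-1}\qquad(k\ge k_0\ge2).
\]
If $\eta^*_{k_1}>\eta^*_{k_1-1}$ for one $k_1\ge k_0$, then
$|\eta_k|\ge(7/4)^{k-k_1}|\eta_{k_1}|>0$ for all $k\ge k_1$.
\end{lemma}

\begin{proof}
Write $\eta=\eta^u+\eta^0$ according to the nonzero and the zero eigenvalues.
Choose a norm with $|\eta|=\max\{|\eta^u|,|\eta^0|\}$,
$|\mathcal C\eta^u|\ge2|\eta^u|$ and $|\mathcal C\eta^0|\le\frac12|\eta^0|$. For
$k\ge k_0$ we have $|\eta_k^0|\le\frac34\eta^*_{k-1}$. If
$\eta^*_k>\eta^*_{k-1}$, it follows that $\eta_k^*=|\eta_k^u|$, and so
$|\eta^u_{k+1}|\ge\frac74\eta^*_k$. In particular $\eta^*_{k+1}>\eta^*_k$, and
the argument repeats.
\end{proof}

\section{Divergence Theorem for the Bidirectional Dynamics}

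Fix a polydisc centered at $0\in\C^{n+m}$. Let $\mathbb X$ be the affine Banach
space of real data $\dd=(f,l)$ that have the given linear-quadratic part and are
bounded and holomorphic on this polydisc, with the supremum norm. By the
Implicit Function Theorem and Cauchy's estimates,
\begin{equation}\label{cauchy}
\|[\nabla h]_j\|\le C^j,
\end{equation}
uniformly on bounded subsets of $\mathbb X$. Let $\mathbb V$ be the finite
dimensional space of perturbations consisting of a quadratic term for $f$ and of
cubic and quartic terms for $l$.

We begin with the upper bound. Then we restrict a formal solution to an
invariant curve, and show that maximal growth along this curve is an open and
dense property.

\subsection{The Upper Bound}

\begin{lemma}\label{upper}
Let $\dd\in\mathbb X$. If $\rho<1$, the formal solution over $P$ converges. If
$\rho>1$, $\nu\ge1$ and {\rm(S)} holds, it satisfies
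$\gamma(\pi)\le\frac\nu2\log\rho$.
\end{lemma}

The first assertion is known; compare \cite[Corollary 3.1.2]{Na02}. It comes out
of the same estimate.

\begin{proof}
Take any $r>\rho$ in the second case, and $r=1$ in the first. Use complex
coordinates for $x$, and the dual ones for $p$, in which $M=\diag(M_1,N)$ is in
Jordan form, with $M_1$ invertible and $N$ nilpotent. If the off-diagonal
entries are small enough, the maximum row sum norms of $M$ and $M'$ are at most
$\theta r$ for some $\theta<1$. Under the first alternative of (S) we also
arrange that $M_1^{-1}$ and its transpose have norm less than $1$.

Let $\psi=\phi\circ F$, and denote homogeneous terms by subscripts. Then
$F_1=Mx$ and $\phi_1=\psi_1=0$. For $k\ge2$, \eqref{inv} reads
\[
F_k=-G\psi_k+a_k,\qquad \phi_k=M'\psi_k+b_k,\qquad \psi_k=\phi_k\circ M+c_k,
\]
where $a_k=[h_p(x,\psi)]_k$, $b_k=[h_x(x,\psi)]_k$ and
$c_k=\sum_{j=2}^{k-1}[\phi_j\circ F]_k$. Hence
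\[
(I-\mathcal L_k)\phi_k=b_k+M'c_k,\qquad \mathcal L_kg=M'g\circ M .
\]
If $\rho<1$, then $\|\mathcal L_k\|\le\theta$, so the inverses of
$I-\mathcal L_k$ are uniformly bounded.

If $\rho>1$, split the vector polynomials of degree $k$ into two invariant
subspaces. The first is spanned by the vector monomials whose variables and
whose nonzero component all belong to the block $M_1$. There
$(I-\mathcal L_k)^{-1}$ has norm at most $e^{o(k)}$ by (S), since either
$\mathcal L_k^{-1}$ is a uniform contraction or $\mathcal L_k$ is diagonal. The
second is spanned by the remaining monomials. There $\mathcal L_k^\nu=0$, so the
inverse has norm at most $\nu r^{(\nu-1)(k+1)}$.

Put $z_k=r^k\|\phi_k\|+\|\psi_k\|+\|F_k\|$ for $k\ge2$. We obtain
\[
z_k\le C'q^{k-2}(\|a_k\|+\|b_k\|+\|c_k\|),
\]
with $q=1$ in the first case and with any $q>r^\nu$ in the second. The
coefficient norm is submultiplicative. So, in the notation of Lemma \ref{maj},
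\eqref{cauchy} gives $\|a_k\|,\|b_k\|\le\sum_{j=2}^kC^j[z^j]_k$. Since $r\ge1$,
\[
\|c_k\|\le\sum_{j=2}^{k-1}\|\phi_j\|\,[(\theta rt+\tilde z)^j]_k
\le\sum_{j=2}^{k-1}z_j\,[(\theta t+\tilde z)^j]_k .
\]
Lemma \ref{maj} now gives $z_k\le C_1^kq^{E(k)}$. In the first case $w$ and
$\tilde\kappa=v(x,\psi)$ converge. In the second case
$\gamma(\pi)\le\frac12\log q$, and we let $q$ decrease to $\rho^\nu$.
\end{proof}

\subsection{A Formal Invariant Curve}

In the rest of this section $\rho>1$ and $\nu\ge1$. Fix an eigenvalue $\mu$ of
$M$ with $|\mu|=\rho$, and an eigenvector $e\in\C^n$ of maximum norm $1$. We
look for a formal curve $Z(t)=(X(t),Y(t))=\sum_{k\ge1}Z_kt^k$ with $Z_1=(e,0)$
and
\begin{equation}\label{curve}
X(\mu t)=H_p(Z(t)),\qquad Y(t/\mu)=H_x(Z(t)).
\end{equation}

\begin{lemma}\label{restrict}
If $\pi$ is a formal solution over $P$, then \eqref{curve} has a solution with
$\gamma(Z)\le\gamma(\pi)$.
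\end{lemma}

\begin{proof}
We first solve $U(t)=H_p(U(t/\mu),\phi(U(t)))$ with $U=\mu et+O_2$. Write
$X(t)=U(t/\mu)$ and $Y=\phi(U)$. For $k\ge2$ the equation reads
\begin{equation}\label{U}
(I-\mu^{-k}M)U_k=-GY_k+[h_p(X,Y)]_k .
\end{equation}
The right side involves only $U_1,\dots,U_{k-1}$. The matrices on the left are
invertible, with uniformly bounded inverses. So $U$ exists. For this $X$, the
equation $U=H_p(X,\phi(U))$ has only one solution without constant term, because
$\phi=O_2$. Hence $U=F(X)$, and \eqref{curve} follows from \eqref{inv}.

Suppose that $\gamma(\pi)<\frac12\log q$. Then $\|\phi_j\|\le C^jq^{E(j)}$ for
some $C$. Put $z_k=|U_k|+|Y_k|$ for $k\ge2$. The components of $U$, $X$ and $Y$
are majorized by $\rho z$. From $Y=\phi(U)$, \eqref{U} and \eqref{cauchy} we get
$z_k\le\sum_{j=2}^kC^jq^{E(j)}[z^j]_k$ with a larger $C$. Lemma \ref{maj} gives
$\gamma(Z)\le\frac12\log q$.
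\end{proof}

For $k\ge2$ the coefficients of \eqref{curve} satisfy
\begin{equation}\label{rec}
(\mu^k-M)X_k+GY_k=[h_p(Z)]_k,\qquad (\mu^{-k}-M')Y_k=[h_x(Z)]_k ,
\end{equation}
and the right sides involve only $Z_1,\dots,Z_{k-1}$. Until the end of
Subsection 4.4 we assume that
\begin{equation}\label{nr}
\mu^{-k}\text{ is not an eigenvalue of }M\text{ for any }k\ge2 .
\end{equation}
This holds if $P$ is nonresonant. Then \eqref{rec} has a unique solution for all
data, given by $Z_k=\mathbb T_k[\nabla h(Z)]_k$ with fixed matrices
$\mathbb T_k$. Put
\[
\tau=\mu^\nu,\qquad q=|\tau|=\rho^\nu,\qquad \zeta_k=\tau^{-E(k)}Z_k .
\]
The resolvent of $M'$ has a pole of order $\nu$ at $0$, and
$(\mu^k-M)^{-1}\to0$. Therefore $\tau^{1-k}\mathbb T_k$ converges to a matrix
$\mathbb T$. By \eqref{cauchy} and Lemma \ref{maj},
\begin{equation}\label{apriori}
|\zeta_k|\le C_1^k,
\end{equation}
uniformly on bounded subsets of $\mathbb X$. We define
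\[
\mathbb U=\{\dd\in\mathbb X:\ \limsup_{k\to\infty}|\zeta_k(\dd)|^{1/k}>0\}.
\]
For data in $\mathbb U$ we have $\gamma(Z)=\frac\nu2\log\rho$.

\subsection{Persistence of the Growth}

\begin{lemma}\label{open}
The set $\mathbb U$ is open.
\end{lemma}

\begin{proof}
We work in a bounded neighborhood of a point $\dd_0\in\mathbb U$. Let $k\ge3$.
The vector $[\nabla h(Z)]_k$ is a sum of multilinear expressions in
$Z_{k_1},\dots,Z_{k_j}$, each of norm at most $C^j$, where $j\ge2$ and
$k_1+\dots+k_j=k$. Group them according to the largest index $k-i$.

The terms with $i=1$ add up to $LZ_{k-1}$, where the matrix $L=D^3h(0)Z_1$
depends continuously on the data. For $i\ge2$ there are at most $4^i$ terms, and
they have $j\le i+1$. For each of them
\[
\sum_aE(k_a)\le\frac{k-i}2\sum_a(k_a-1)\le\frac{(k-i)(k-2)}2
=E(k-1)-\frac{(i-1)(k-2)}2 .
\]
Apply \eqref{apriori} to all factors except one with the largest index. Since
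$E(k)=E(k-1)+k-1$, we get
\[
|\zeta_k-\tau^{1-k}\mathbb T_kL\zeta_{k-1}|
\le\sum_{i=2}^{k-1}C_2^i\,q^{-(i-1)(k-2)/2}\,|\zeta_{k-i}| .
\]
So for every fixed $\sigma>0$ the vectors $\eta_k=\sigma^{-k}\zeta_k$ satisfy
\[
|\eta_k-\sigma^{-1}\mathbb TL\eta_{k-1}|\le\epsilon_k\max_{j<k}|\eta_j|,
\]
where $\epsilon_k\to0$ uniformly in the neighborhood.

Choose $\sigma<\limsup|\zeta_k(\dd_0)|^{1/k}$ so small that the nonzero
eigenvalues of $\mathcal C=\sigma^{-1}\mathbb TL(\dd_0)$ have modulus greater
than $2$. The inequality assumed in Lemma \ref{cone} then holds, with the same
$\mathcal C$ and $k_0$, for all data near $\dd_0$. At $\dd_0$ the sequence
$\eta_k$ is unbounded, so $\eta^*_{k_1}>\eta^*_{k_1-1}$ for some $k_1\ge k_0$.
This strict inequality involves finitely many continuous functions of the data,
and hence it holds near $\dd_0$. By Lemma \ref{cone} all nearby data belong to
$\mathbb U$.
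\end{proof}

\subsection{Polynomial Perturbations}

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg
\cite{BG73}. If $\mathcal K$ is a compact set of positive Lebesgue measure in a
real Euclidean space, there is a constant $c$ such that
\begin{equation}\label{remez}
\|g\|\le c^k\max_{\mathcal K}|g|
\end{equation}
for all $k\ge1$ and all polynomials $g$ of degree at most $k$.

\begin{lemma}\label{dense}
For every $\dd\in\mathbb X$ we have $\dd+\omega\in\mathbb U$ for almost every
$\omega\in\mathbb V$.
\end{lemma}

\begin{proof}
Give the coefficients of $f^{[j]}$, $j\ge2$, the weight $j-1$, and those of
$l^{[j]}$, $j\ge3$, the weight $j-2$. Replacing $(f,l)$ by
$(s^{-1}f(s\,\cdot),s^{-2}l(s\,\cdot))$ replaces $Z(t)$ by $s^{-1}Z(st)$. Hence
$\zeta_k$ is a weighted homogeneous polynomial of weight $k-1$ in these
coefficients. It follows that $\omega\mapsto\zeta_k(\dd+\omega)$ has degree at
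most $k-1$. Its part of weight $k-1$ is $\zeta_k(\dd_*+\omega)$, where
$\dd_*=(Ax+Bu,l^{[2]})$.

Suppose the lemma is false. By Egorov's theorem,
$|\zeta_k(\dd+\omega)|^{1/k}\to0$ uniformly on a compact set of positive
measure. By \eqref{remez}, $\|\zeta_k(\dd+\cdot)\|^{1/k}\to0$. Discarding
monomials does not increase the norm, so
\begin{equation}\label{decay}
|\zeta_k(\dd_*+\omega)|^{1/k}\to0
\quad\text{uniformly on compact subsets of }\mathbb V\otimes\C .
\end{equation}
We contradict this with a family of complex data.

Choose a vector $\xi$ with $\xi'M^\nu=0$ and $\xi'M^{\nu-1}\ne0$. Then
$\xi'e=0$. The rows $\xi'M^j$, $0\le j<\nu$, are independent, so there is a
vector $b$ with $\xi'M^jb=0$ for $j<\nu-1$ and $\xi'M^{\nu-1}b=1$. Choose $y$
with $y'e=1$. For $s\in\C$ let
\[
\tilde f=Mx+Bv+(y'x)(\xi'x)\,b,\qquad
\tilde l=\tfrac12v'\Gamma v+s\,(y'x)^2(\xi'x).
\]
The corresponding $f$ is quadratic and the corresponding $l$ has degree at most
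four. So these data lie in $\dd_*+\mathbb V\otimes\C$, and
\[
h=(y'x)(\xi'x)(b'p)+s\,(y'x)^2(\xi'x).
\]
At $s=0$ the solution of \eqref{curve} is $Z=(et,0)$. Let a dot denote
$\partial/\partial s$ at $s=0$. The second equation of \eqref{rec} gives
\[
(\mu^{-2}-M')\dot Y_2=\xi,\qquad
(\mu^{-k}-M')\dot Y_k=(b'\dot Y_{k-1})\,\xi\quad(k\ge3).
\]
Moreover
\[
b'(\mu^{-k}-M')^{-1}\xi=\sum_{j=0}^{\nu-1}\mu^{k(j+1)}\xi'M^jb=\tau^k .
\]
Hence $b'\dot Y_k=\tau^{2+3+\dots+k}=\tau^{E(k)+k-1}$, and
$|\dot\zeta_k|\to\infty$. But \eqref{decay} and Cauchy's estimate on $|s|\le1$
imply that $\dot\zeta_k\to0$.
\end{proof}

\subsection{The Divergence Theorem}

\begin{theorem}\label{main}
Let $P$ be a Riccati solution with $\rho>1$ and $\nu\ge1$. There is an open and
dense set $\mathbb U\subset\mathbb X$ with the following properties.
\begin{enumerate}
\item For data in $\mathbb U$, every formal solution over $P$ satisfies
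\[
\gamma(\pi)\ge\frac\nu2\log\rho .
\]
In particular there is no analytic solution over $P$, and none in any Gevrey
class.
\item If $P$ is nonresonant, then for every $\dd\in\mathbb X$ we have
$\dd+\omega\in\mathbb U$ for almost every $\omega\in\mathbb V$.
\item If {\rm(S)} holds, then $\gamma(\pi)\le\frac\nu2\log\rho$ for all data in
$\mathbb X$, with equality on $\mathbb U$.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{nr} holds, the set $\mathbb U$ defined above is open and dense by
Lemmas \ref{open} and \ref{dense}. Since \eqref{curve} has only one solution,
(1) follows from Lemma \ref{restrict}. Statement (2) is Lemma \ref{dense}, and
(3) follows from (1) and Lemma \ref{upper}.

If \eqref{nr} fails, then $P$ is resonant and only (1) has to be proved. Take
the least $k\ge2$ such that $Mg=\mu^{-k}g$ for some $g\ne0$. The equations
\eqref{rec} determine $Z_1,\dots,Z_{k-1}$ as polynomials in the Taylor
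coefficients of the data. They can be solved at order $k$ only if the polynomial
$g'[h_x(Z)]_k$ vanishes. Choose a real vector $y$ with $(y'e)(y'g)\ne0$. Adding
$(y'x)^{k+1}$ to $l$ adds the same term to $h$. It leaves $Z_1,\dots,Z_{k-1}$
unchanged and adds $(k+1)(y'e)^k(y'g)$ to this polynomial. So the polynomial is
nonzero on an open and dense set $\mathbb U$. By Lemma \ref{restrict}, data in
this set have no formal solution over $P$.
\end{proof}

Every pair $\rho>1$, $\nu\ge1$ occurs, with (S) satisfied. The system $y^+=y+u$
with cost $\frac12(cy^2+u^2)$, where $c=(\rho-1)^2/\rho$, has Riccati solutions
with closed loops $1/\rho$ and $\rho$. It suffices to append a shift register of
length $\nu$. By (2), the rate $\frac\nu2\log\rho$ is then attained with $f$
quadratic and $l$ quartic.

\section{Smooth Lagrangian Submanifolds}

In this section the data are $\mathcal C^\infty$ and $P$ is nonresonant. Then
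$M$ has no eigenvalue $\mu$ on the unit circle, since otherwise
$\mu^2\bar\mu^2=1$. We construct a smooth invariant manifold on which
\eqref{ham} is a map, and we reduce this map to a symplectic diffeomorphism. If
$M$ is invertible, the manifold is the whole space and only the proof of Theorem
\ref{smooth} is needed.

\subsection{Diagonalization and Cut-off}

Choose real coordinates $x=(x_1,x_2)\in\R^{n-d}\times\R^d$, and dual coordinates
$p=(p_1,p_2)$, in which $M=\diag(M_1,N)$ with $M_1$ invertible and $N$
nilpotent. For a symmetric matrix $W$, the change $x\mapsto x+Wp$ preserves
$\Omega$ and $\{p=0\}$. It replaces $G$ by $G-W+MWM'$ in the linear part of
\eqref{ham}. Since $N$ is nilpotent, we can choose $W$ so that all blocks of
this matrix except the upper left one vanish. With $c=(x_1,p_1)$, the linear
part becomes
\[
c^+=\mathbb Sc,\qquad x_2^+=Nx_2,\qquad p_2=N'p_2^+ .
\]
Here $\mathbb S$ is symplectic and hyperbolic, and its second block row is
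$p_1^+=(M_1')^{-1}p_1$.

We use Euclidean norms. Let $\delta>0$ be small, depending only on $\mathbb S$
and $n$. After a change of basis in $x_2$, and the dual change in $p_2$, we have
$\|N\|\le\delta$. Multiply $h$, in the original coordinates, by a smooth cut-off
function at scale $\epsilon$. Its $\mathcal C^2$ norm becomes $O(\epsilon)$. The
resulting relation $\Lambda$ still preserves $\Omega$, and it agrees with
\eqref{ham} near $0$. It is a compactly supported, $\mathcal C^1$ small
perturbation of the linear relation. So for small $\epsilon$ it can be written
globally as
\[
a^+=\mathcal Aa+\alpha(a,p_2^+),\qquad p_2=N'p_2^++\beta(a,p_2^+),
\]
where $a=(c,x_2)$ and $\mathcal A=\diag(\mathbb S,N)$. The maps $\alpha$ and
$\beta$ are smooth, compactly supported and $O_2$, and their first derivatives
are bounded by $\delta$.

\subsection{An Invariant Manifold}

\begin{lemma}\label{cs}
There are $\mathcal C^\infty$ maps $\chi=O_2$ and $T=\mathcal Aa+O_2$, with
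$\|D\chi\|\le1$, such that
\[
T(a)=\mathcal Aa+\alpha(a,\chi(T(a))),\qquad
\chi(a)=N'\chi(T(a))+\beta(a,\chi(T(a))).
\]
\end{lemma}

\begin{proof}
We use the graph transform. Starting from $\chi_0=0$, define
\[
T_j=\mathcal Aa+\alpha(a,g_j),\qquad g_j=\chi_j\circ T_j,\qquad
\chi_{j+1}=N'g_j+\beta(a,g_j).
\]
If $\|D\chi_j\|\le1$, the first two equations have a unique smooth solution, and
$\|DT_j\|\le\Theta:=2\|\mathbb S\|+2$. Then
$\|D\chi_{j+1}\|\le2\delta\Theta+\delta\le1$. All these maps vanish at $0$. The
transform is a contraction in the supremum norm, with constant
$2\delta/(1-\delta)$. So $\chi_j$ converges uniformly to a solution $\chi$. It
remains to bound each higher derivative of $\chi_j$ uniformly in $j$, without
decreasing $\delta$.

Let $r\ge2$, and suppose that the derivatives of orders $1,\dots,r-1$ of
$\chi_j$ are uniformly bounded. Then so are those of $g_j$ and $T_j$.
Differentiating $r$ times gives
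\begin{equation}\label{Dr}
D^r\chi_{j+1}(a)=\mathcal E_j(a)\,D^r\chi_j(T_ja)\,[DT_j(a)]^{\otimes r}
+\text{uniformly bounded terms},
\end{equation}
where
\[
\mathcal E_j(a)=(N'+\beta_p)\big(I-D\chi_j(T_ja)\,\alpha_p\big)^{-1}.
\]
Here $\alpha_p$ and $\beta_p$ are the derivatives in the second argument, taken
at $(a,g_j(a))$. There are constants $C$ and $r_0$, independent of $j$, such that
$\|\mathcal E_j(a)-N'\|\le C|a|$ for all $a$, and $\mathcal E_j(a)=N'$ for
$|a|>r_0$.

Since $\mathbb S$ is hyperbolic, there is a quadratic form $V_1$ with
$V_1(\mathbb Sc)-V_1(c)\ge|c|^2$. Let $V(a)=V_1(c)-2|x_2|^2$. We have
$|T_ja-\mathcal Aa|\le\delta(1+\Theta)|a|$, so for small $\delta$
\[
V(T_ja)-V(a)\ge\tfrac12|a|^2 .
\]
Consider any finite sequence $a_{i+1}=T_{j_i}(a_i)$. Sum this inequality between
the first and the last visit to the ball $|a|\le r_0$. We see that the sum of
$|a_i|^2$ over all visits is bounded by a fixed constant. Hence so is
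$\sum_i\|\mathcal E_{j_i}(a_i)-N'\|^2$.

Group the factors $\mathcal E_{j_i}(a_i)$ into consecutive blocks of length
$\nu$. Because $(N')^\nu=0$, the norm of the product over a block is at most a
constant times the sum of $\|\mathcal E_{j_i}(a_i)-N'\|$ over that block. So the
squares of the block norms have sum at most some $C_3$. By the inequality of the
arithmetic and geometric means, a product of $k$ blocks has norm at most
$(C_3/k)^{k/2}$. Iterating \eqref{Dr} down to $\chi_0=0$, we find
\[
\sup_{j,a}\|D^r\chi_j(a)\|\le
C_r\Big(1+\sum_{k\ge1}(C_3/k)^{k/2}\,\Theta^{r\nu k}\Big)<\infty .
\]
Thus $\chi$ is $\mathcal C^\infty$, and so is $T$. Finally
$D\chi(0)=N'D\chi(0)\mathcal A$, which forces $D\chi(0)=0$.
\end{proof}

Let $\mathcal W=\{p_2=\chi(a)\}$. We regard $T$ as a map of $\mathcal W$, so
that $(z,Tz)\in\Lambda$ for all $z\in\mathcal W$.

\subsection{Symplectic Reduction}

\begin{lemma}\label{cois}
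The manifold $\mathcal W$ is coisotropic near $0$. The graph
$\hat{\mathcal G}$ of the formal solution $\phi$ of \eqref{inv} is formally
contained in $\mathcal W$ and formally invariant under $T$.
\end{lemma}

\begin{proof}
The restriction $\Omega_{\mathcal W}$ of $\Omega$ has bounded coefficients in
the coordinates $a$, and $T^*\Omega_{\mathcal W}=\Omega_{\mathcal W}$. The matrix
$DT$ is everywhere within $O(\delta)$ of $\diag(\mathbb S,0)$, which has rank
$2(n-d)$. So its exterior power of order $2(n-d)+2$ has norm at most $\frac12$.
The bounded invariant form $\Omega_{\mathcal W}^{\,n-d+1}$ must therefore
vanish. Hence $\Omega_{\mathcal W}$ has rank at most $2(n-d)$, with equality
near $0$. Since $\mathcal W$ has codimension $d$, it is coisotropic there.

On $\Lambda$ consider the functions $\Delta=p_2-\chi(a)$ and
$\Delta^+=p_2^+-\chi(a^+)$. The pair $(a,\Delta^+)$ is a system of local
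coordinates on $\Lambda$. Where $\Delta^+=0$, Lemma \ref{cs} gives $a^+=T(a)$ and
$\Delta=0$. So $\Delta=\mathcal N\Delta^+$ for a smooth matrix $\mathcal N$ with
$\mathcal N(0)=N'$. Let $\hat\Delta(x)$ be the formal series obtained by
restricting $p_2-\chi(a)$ to $\hat{\mathcal G}$. By \eqref{inv},
$\hat\Delta=(N'+O_1)\,\hat\Delta\circ F$. Its term of lowest degree satisfies
$\hat\Delta_k=N'\hat\Delta_k\circ M$, and so it vanishes. Thus $\hat\Delta=0$.
Then also $a^+=T(a)$ formally on $\hat{\mathcal G}$, which is the invariance.
\end{proof}

We use the symplectic Sternberg theorem \cite{BLW96,Ch86} in the following form.
\emph{If two germs $\Phi,\Phi_0$ of $\mathcal C^\infty$ symplectic
diffeomorphisms have the same Taylor series at a hyperbolic fixed point $0$, then
$\Phi\circ\Psi=\Psi\circ\Phi_0$ for a $\mathcal C^\infty$ symplectic germ $\Psi$
with $\Psi(0)=0$ and $D\Psi(0)=I$.}

\begin{theorem}\label{smooth}
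Let the data be $\mathcal C^\infty$ and let $P$ be a nonresonant Riccati
solution. Then the formal solution over $P$ is the Taylor series of a local
$\mathcal C^\infty$ solution of the DPE.
\end{theorem}

\begin{proof}
By Darboux's theorem for coisotropic submanifolds, a symplectic change of
coordinates tangent to the identity makes $\mathcal W=\{p_2=0\}$. The formal
Lagrangian manifold $\hat{\mathcal G}$ is tangent to $\{p=0\}$ and lies in
$\mathcal W$. So it has the form $p=\nabla\hat\sigma(x)$, where
$\hat\sigma=O_3$ depends only on $x_1$. By Borel's theorem, $\hat\sigma$ is the
Taylor series of a smooth function $\sigma(x_1)$. After replacing $p_1$ by
$p_1-\nabla\sigma(x_1)$, we have $\hat{\mathcal G}=\{p=0\}$.

Now $\Omega_{\mathcal W}=dx_1\wedge dp_1$. Let $\Phi(c,x_2)$ be the
$c$-component of $T$. The invariance of $\Omega_{\mathcal W}$ shows that $\Phi_c$
is symplectic, and that the range of $\Phi_{x_2}$ is symplectically orthogonal
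to that of $\Phi_c$. Hence $\Phi_{x_2}=0$. So $\Phi$ is a germ of a symplectic
diffeomorphism in $c$, with linear part $\mathbb S$. By Lemma \ref{cois} it
preserves $\{p_1=0\}$ formally.

Since $\partial p_1^+/\partial p_1$ is invertible at $0$, the map $\Phi$ has a
generating function $g(x_1,p_1^+)$, with $x_1^+=g_p$, $p_1=g_x$ and $g(0,0)=0$.
Formal invariance means that $g(x_1,0)$ is flat at $0$. So
$g(x_1,p_1^+)-g(x_1,0)$ generates a symplectic germ $\Phi_0$ that has the Taylor
series of $\Phi$ and preserves $\{p_1=0\}$ exactly. With $\Psi$ as above, put
\[
\mathcal G=\{(c,x_2,p_2):\ c\in\Psi(\{p_1=0\}),\ p_2=0\}.
\]
This is a germ of a smooth Lagrangian submanifold, invariant under $T$ and
tangent to $\{p=0\}$. In the original coordinates it is the graph of $\nabla w$
for a smooth function $w=O_3$, and its invariance is \eqref{inv}. Lemma
\ref{graph} gives a smooth solution over $P$. Its Taylor series is the unique
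formal solution.
\end{proof}

\section{Application to the Dynamic Programming Equations}

\subsection{Uniqueness of the Analytic Solution}

\begin{theorem}\label{unique}
Suppose that $M_s=A+BK_s$ is singular and that its nonzero eigenvalues are
simple. For an open and dense set of data in $\mathbb X$, the DPE have exactly
one analytic solution with $\pi=O_2$ and $\kappa(0)=0$, namely the solution over
$P_s$.
\end{theorem}

\begin{proof}
We first recall the eigenstructure of the linear problem; compare \cite{LR95}.
The linear Hamiltonian dynamics relates $(x,\lambda)$ to $(x^+,\lambda^+)$ when,
for some $u$,
\[
x^+=Ax+Bu,\qquad \lambda=Qx+Su+A'\lambda^+,\qquad 0=S'x+Ru+B'\lambda^+ .
\]
Let $P$ be any Riccati solution and put $p=\lambda-Px$. By \eqref{ric}, this
relation is defined by the $2n$ independent equations $x^+=Mx-Gp^+$ and
$p=M'p^+$. Substitute $(x^+,p^+)=z(x,p)$ and take the determinant. We see that
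\[
\det(z-M)\det(I-zM')
\]
is independent of $P$ up to a nonzero constant. Comparison with $P_s$ shows that
$M$ is singular and has no eigenvalue on the unit circle. The nonzero roots of
this polynomial are simple, so $M$ has no pair of reciprocal eigenvalues.

For two Riccati solutions $P$ and $\bar P$, the invariance of $\Omega$ gives
\[
P-\bar P=M'(P-\bar P)\bar M .
\]
So $P=\bar P$ unless an eigenvalue of $M$ is the reciprocal of an eigenvalue of
$\bar M$. It follows that $P$ is determined by the spectrum of $M$, and that
there are finitely many Riccati solutions. It also follows that $\rho>1$ for
every $P\ne P_s$.

Theorem \ref{main} therefore applies to each $P\ne P_s$, and we intersect the
finitely many sets $\mathbb U$. Over $P_s$ there is exactly one formal solution,
and it converges by Lemma \ref{upper}.
\end{proof}

\subsection{Two Examples}

Divergence can be checked by hand for a bilinear system with quadratic cost.
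With scalar states $x$ and $y$, let
\[
x^+=xy+u_1,\qquad y^+=\beta y+u_2,\qquad
l=\tfrac12(x^2+cy^2+u_1^2+u_2^2).
\]
We take either $(\beta,c,P_0)=(1,\frac12,-\frac12)$ or
$(\beta,c,P_0)=(2,0,0)$. In both cases $P=\diag(1,P_0)$ is a Riccati solution
with $M=\diag(0,2)$. The only other one is the stabilizing solution, with
$M_s=\diag(0,\frac12)$.

By uniqueness, the formal solution over $P$ is even in $x$ and equals
$\frac12P_0y^2$ on $x=0$. Write
$\pi=\frac12P_0y^2+\frac12g(y)x^2+O(x^4)$. The closed loop satisfies
$y^+=2y+O(x^2)$. The DPE give $u_1=-\pi_x(x^+,y^+)$ and
$\pi_x(x,y)=x+y\,\pi_x(x^+,y^+)$. Their terms of first order in $x$ yield
\[
g(y)=1+y^2\,\frac{g(2y)}{1+g(2y)} .
\]
Hence $g(y)=\bar g(y^2)$ for a series $\bar g$ with $\bar g(0)=1$. Suppose that
$\bar g$ converges. Then so do the series
\[
b(s)=\prod_{j\ge0}\frac{2}{1+\bar g(4^{-j}s)},\qquad a(s)=\bar g(s)b(s).
\]
They satisfy $2b(s)=a(4s)+b(4s)$ and $a(s)=b(s)+\frac s2\,a(4s)$. Eliminating
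the coefficients of $b$, we get
\[
a_0=1,\qquad a_k=4^{k-2}\,\frac{4^k-2}{4^k-1}\,a_{k-1}.
\]
So $a$ diverges, a contradiction. Thus the formal solution over $P$ diverges.

In the first example the linear part is controllable and the cost is positive
definite. The DPE have exactly two formal solutions. Both are Taylor series of
smooth solutions, by Theorem \ref{smooth}, and only one of them converges.

In the second example the mode $y$ is not detectable, and the divergence
concerns the optimal cost $\pi_*$ itself. The control $u_1=-xy$, $u_2=0$ shows
that
\[
\tfrac12x^2\le\pi_*(x,y)\le\tfrac12(1+y^2)x^2 .
\]
Suppose that $\pi_*$ is analytic at $0$. Then its Hessian is $P=\diag(1,0)$. The
infimum in Bellman's equation may be restricted to $|u|\le|xy|$. So for small
$(x,y)$ it is attained at the unique critical point near $0$, which depends
analytically on $(x,y)$. This gives an analytic solution over $P$, which is
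impossible. Therefore the optimal cost of this problem is not analytic at the
origin.

\end{document}
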